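# Consensus-Based Filtering of Periodic Systems: A Short Proof of the Exponential Bound on the Gap to Centralized Kalman Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qian, Duan, Duan and Li showed that, on a linear periodic system, the steady-state performance of consensus-on-measurement-based distributed filtering (CMDF) approaches that of centralized Kalman filtering (CKF) exponentially in the number of fusion steps. This paper gives a short proof under the hypotheses they use: positive definite noise covariances, a stabilizing periodic observer gain for the whole network, and a doubly stochastic weight matrix with an entrywise positive power. Three lines of matrix inequalities place the optimal and the true error covariance between two scalar multiples of the covariance that a sensor computes. The scalars are that sensor's smallest and largest normalized fusion weights, so all three gap bounds follow at once. Convergence to the periodic steady state is also proved directly. Under the same hypotheses, a short additional argument squares the decay rate for the gap between the true and the optimal covariance. An exactly solvable example shows that neither rate can be improved in general.

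## I. Introduction

Periodic models describe multirate sampling, scheduled sensing and motion near a closed orbit. The centralized Kalman filter for such a model is governed by the symmetric periodic positive semidefinite (SPPS) solution of a discrete-time periodic Riccati equation (DPRE) [3]. A network without a fusion center can instead run CMDF [4], [5], in which the sensors perform $L$ rounds of averaging between two samples. It is then natural to ask how much accuracy is lost when $L$ is finite.

Qian *et al.* answered this question for time-invariant systems in [2] and for periodic systems in [1]. Three matrices are involved: the optimal covariance, the covariance that a sensor computes, and the true covariance of that sensor's error. The last one solves a discrete-time periodic Lyapunov equation (DPLE). The main result of [1] (Theorems 2 and 3 and Corollary 1 there) is that their pairwise differences are $O(q^L)$ for every $q>\sigma$, where $\sigma$ is the second largest eigenvalue modulus of the weight matrix.

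In related work, Lyu *et al.* [6] derived difference formulas, conditional orderings and trace bounds for time-invariant CMDF with misspecified noise. Yang *et al.* [7] modified the algorithm to remove its covariance mismatch. Marelli *et al.* [8] used a Riemannian metric to control sufficiently small fusion errors in a different distributed filter.

The proof in [1], which is the only one known to the present author, is a perturbation argument. It lifts two difference equations over a period and expands each into an infinite series. The series must then be bounded uniformly in $L$. This takes a monotonicity lemma for DPRE solutions, norm and spectral radius bounds for a family of monodromy matrices, and a binomial estimate for matrix powers. The proof below needs none of these steps, because it treats incomplete fusion as a *relative* error in the noise covariance. Such an error passes through a filter update without growing.

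Under Assumptions 1 and 2 below, the contributions are as follows.

1. The three covariances are ordered in a single chain (**Theorem 2**), using only completion of a square. The main result of [1] follows for every sensor, time and fusion step that it covers (**Corollary 1**).
2. Existence and uniqueness of the periodic solutions, and convergence to them, are proved without quoting Riccati theory (**Theorem 1**). This recovers [1, Theorem 1] under its original hypothesis.
3. The true covariance is shown to exceed the optimal one by only $O(q^{2L})$ (**Theorem 3**). This strengthening is not needed for the first two items.

The ingredients are classical. Comparison with a suboptimal gain and monotone iteration from zero are standard in Riccati theory [9], [10], and comparison of computed and true covariances goes back at least to Nishimura [11]. Taking the least scalar for which an inequality holds is Krasnosel'skii's device for concave monotone maps [12], and is related to the contraction properties of Riccati maps [13], [14]. The constant in Theorem 3 is the Kantorovich constant, known from least squares and linear prediction with incorrect weights [15]–[17]. The contribution here is to apply these ideas to the gap theorem.

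Section II sets up the problem. Section III treats convergence in time, and Section IV proves the gap bounds. Section IV can be read first by a reader who grants that the periodic solutions exist. Section V gives an example, and Section VI concludes.

*Notation:* For symmetric matrices, $X\le Y$ ($X<Y$) means that $Y-X$ is positive semidefinite (definite). The spectral norm is $\|\cdot\|_2$, the spectral radius is $\rho(\cdot)$, and $\mathbf 1$ is the all-ones vector. "Periodic" always means $\mathcal T$-periodic.

## II. Preliminaries and Problem Formulation

### A. System Model

A target is observed by sensors $j\in\mathcal V=\{1,\dots,N\}$, $N\ge2$, according to

$$
x_{k+1}=A_kx_k+\omega_k,\qquad y_{j,k}=C_{j,k}x_k+v_{j,k}.
$$

The noises are zero-mean, white and mutually uncorrelated, with covariances $Q_k>0$ and $R_{j,k}>0$. The matrices $A_k,C_{j,k},Q_k,R_{j,k}$ are periodic. Stacking the sensors gives $y_k$, $v_k$, $C_k$ and $R_k=\operatorname{diag}_j(R_{j,k})$.

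Communication is described by a nonnegative doubly stochastic matrix $\mathcal L=[l_{ij}]$. The entries of $\mathcal L^L$ are written $l_{ij}^{(L)}$. The number $\sigma$ is the second largest modulus of an eigenvalue of $\mathcal L$, counted with multiplicity.

### B. Consensus-Based Distributed Filtering Revisited

In CMDF, sensor $j$ forms $NC_{j,k}^TR_{j,k}^{-1}C_{j,k}$ and $NC_{j,k}^TR_{j,k}^{-1}y_{j,k}$, and the network averages both quantities $L$ times with $\mathcal L$. Fix a sensor $i$ and a fusion step $L$, and put

$$
w_j=Nl_{ij}^{(L)},\qquad a=\min_{j\in\mathcal V} w_j,\qquad b=\max_{j\in\mathcal V} w_j,\qquad \hat R_k=\operatorname{diag}_j(R_{j,k}/w_j).
$$

If $w_j=0$, sensor $i$ never uses $y_{j,k}$, and block $j$ is deleted from $y_k,v_k,C_k,R_k,\hat R_k$. No deletion occurs in Section IV. The $w_j$ have mean one, so

$$
a\le1\le b,\qquad a\hat R_k\le R_k\le b\hat R_k. \tag{1}
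$$

After averaging, sensor $i$ holds $C_k^T\hat R_k^{-1}C_k$ and $C_k^T\hat R_k^{-1}y_k$. Algorithm 1 of [1] therefore reads

$$
\begin{aligned}
P_{i,k|k-1}&=A_{k-1}P_{i,k-1|k-1}A_{k-1}^T+Q_{k-1},&
\hat x_{i,k|k-1}&=A_{k-1}\hat x_{i,k-1|k-1},\\
P_{i,k|k}&=\big(P_{i,k|k-1}^{-1}+C_k^T\hat R_k^{-1}C_k\big)^{-1},&
\hat x_{i,k|k}&=P_{i,k|k}\big(P_{i,k|k-1}^{-1}\hat x_{i,k|k-1}+C_k^T\hat R_k^{-1}y_k\big).
\end{aligned}
\tag{2}
$$

This is the Kalman filter designed for $\hat R_k$ in place of $R_k$. CKF is the case in which all $w_j=1$. The initial matrix $P_{i,0|0}\ge0$ is arbitrary, and the initial error is square integrable and uncorrelated with the noises.

### C. Problem Formulation

For $X\ge0$, $V>0$ and a gain $K$, define the Kalman gain, the Riccati update and the covariance update with gain $K$:

$$
\begin{aligned}
\kappa_k(X,V)&=A_kXC_k^T(C_kXC_k^T+V)^{-1},\\
f_k(X,V)&=A_kXA_k^T+Q_k-\kappa_k(X,V)C_kXA_k^T,\\
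g_k(X,K,V)&=(A_k-KC_k)X(A_k-KC_k)^T+Q_k+KVK^T.
\end{aligned}
$$

The optimal, computed and true steady-state covariances are the SPPS solutions of, respectively,

$$
P_{k+1}=f_k(P_k,R_k), \tag{3}
$$

$$
\hat P_{k+1}=f_k(\hat P_k,\hat R_k), \tag{4}
$$

$$
\tilde P_{k+1}=g_k(\tilde P_k,\hat K_k,R_k), \tag{5}
$$

where $\hat K_k=\kappa_k(\hat P_k,\hat R_k)$. Also write $K_k=\kappa_k(P_k,R_k)$. In [1], the matrices $\hat R_k$, $\hat P_k$ and $\tilde P_k$ are denoted by $\tilde R_{i,k}^{(L)}$, $P_{i,k}^{(L)}$ and $\tilde P_{i,k}^{(L)}$.

There are two tasks:

1. Show that these solutions exist and describe (2) as $k\to\infty$.
2. Bound their differences in terms of $L$.

### D. Useful Lemmas

**Lemma 1.** Let $X,Y\ge0$ and $V,W>0$, and let $K$ be any gain.

(i) $f_k(X,V)\le g_k(X,K,V)$, with equality for $K=\kappa_k(X,V)$.

(ii) If $s\le t$, $sX\le tY$ and $sV\le tW$, then $s\,g_k(X,K,V)\le t\,g_k(Y,K,W)$. The inequality is strict if $s<t$.

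*Proof.* With $\kappa=\kappa_k(X,V)$, expansion gives

$$
g_k(X,K,V)-f_k(X,V)=(K-\kappa)(C_kXC_k^T+V)(K-\kappa)^T,
$$

which proves (i). In (ii), a termwise comparison shows that the right side exceeds the left by at least $(t-s)Q_k$. ∎

The second lemma is the standard convergence estimate for averaging; compare [2, Lemma 1] and [6, Theorem 1].

**Lemma 2.** Suppose that $\mathcal L^d$ has positive entries for some $d\ge1$. Then $\sigma<1$. For each $q\in(\sigma,1)$ there are $a_0,c>0$ such that

$$
a\ge a_0,\qquad b-a\le cq^L\qquad\text{for all } i\in\mathcal V,\ L\ge d.
$$

See Appendix A for the proof.

## III. Convergence Analysis

### A. Basic Assumptions

Following the terminology of [1], call the periodic pair $(A_k,C_k)$ *uniformly observable* if there is a periodic gain $G_k$ for which $z_{k+1}=(A_k-G_kC_k)z_k$ is exponentially stable. This property is also known as detectability.

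**Assumption 1.** There is an integer $d\ge1$ such that all entries of $\mathcal L^d$ are positive.

**Assumption 2.** The pair $(A_k,C_k)$ formed from all $N$ sensors is uniformly observable.

*Remark 1.* Assumption 1 holds for a strongly connected graph with all $l_{ii}>0$, and $d$ can then be taken to be the diameter. In [1] only strong connectivity is listed, but positivity of $\mathcal L^L$ for $L\ge d$ is used throughout the gap analysis. The consensus lemma there is quoted from [2], where $l_{ii}>0$ is explicit. Section V shows that strong connectivity alone would not suffice.

### B. Algorithm Convergence Analysis

Put $\hat X_k=P_{i,k|k-1}$ and $K_k'=\kappa_k(\hat X_k,\hat R_k)$. The identity

$$
C_k^T\hat R_k^{-1}(C_k\hat X_kC_k^T+\hat R_k)=P_{i,k|k}^{-1}\hat X_kC_k^T
$$

gives $A_kP_{i,k|k}C_k^T\hat R_k^{-1}=K_k'$, and hence $A_kP_{i,k|k}\hat X_k^{-1}=A_k-K_k'C_k$. By (2), the error $e_k=x_k-\hat x_{i,k|k-1}$ obeys

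$$
e_{k+1}=(A_k-K_k'C_k)e_k+\omega_k-K_k'v_k.
$$

With $\tilde X_k=\mathbb E\{e_ke_k^T\}$, it follows that

$$
\hat X_{k+1}=f_k(\hat X_k,\hat R_k),\qquad \tilde X_{k+1}=g_k(\tilde X_k,K_k',R_k). \tag{6}
$$

One lemma handles both recursions.

**Lemma 3.** Let $Y_k\ge0$ be a bounded sequence with $Y_{k+1}\ge F_kY_kF_k^T+\mu I$ for some $\mu>0$. Let $D_k$ and $E_k$ be symmetric, with

$$
D_{k+1}\le F_kD_kF_k^T+E_k,\qquad E_k\to0.
$$

Then $\limsup_k\lambda_{\max}(D_k)\le0$. In particular, if $D_k$ is periodic, then $D_k\le0$.

See Appendix B for the proof. In every application below, $\mu=\min_k\lambda_{\min}(Q_k)$.

**Theorem 1.** Fix $i$ and $L$, and suppose that the pair $(A_k,C_k)$ formed from the sensors with $w_j>0$ is uniformly observable. Then (4) and (5) have unique SPPS solutions, and

$$
\hat X_k-\hat P_k\to0,\qquad \tilde X_k-\tilde P_k\to0\qquad(k\to\infty).
$$

*Proof. Existence.* By Lemma 1, every positive semidefinite orbit of (4) lies below the orbit of $U_{k+1}=g_k(U_k,G_k,\hat R_k)$ with the same initial value. The latter is a stable linear recursion with periodic input, so both orbits are bounded. The Riccati map preserves order, because $0\le X\le Y$ implies

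$$
f_k(X,V)\le g_k(X,\kappa_k(Y,V),V)\le f_k(Y,V).
$$

Hence the orbit $Z_k$ of (4) with $Z_0=0$ satisfies $Z_k\le Z_{k+\mathcal T}$ for all $k$. The limits $\hat P_k=\lim_{m\to\infty}Z_{k+m\mathcal T}$ exist and, by continuity, form an SPPS solution.

The same construction gives $\tilde P_k$. Indeed, the map in (5) preserves order, and its orbit from zero stays below $b\hat P_k$ by (1) and Lemma 1(ii).

*Convergence and uniqueness for (4).* Let $X_k,Y_k\ge0$ be two orbits, and set $F_k=A_k-\kappa_k(Y_k,\hat R_k)C_k$. By Lemma 1(i),

$$
Y_{k+1}\ge F_kY_kF_k^T+Q_k,\qquad X_{k+1}-Y_{k+1}\le F_k(X_k-Y_k)F_k^T.
$$

Lemma 3 gives $\limsup_k\lambda_{\max}(X_k-Y_k)\le0$. Exchanging the orbits yields $X_k-Y_k\to0$. Thus the SPPS solution is unique, $\hat X_k-\hat P_k\to0$, and $K_k'-\hat K_k\to0$.

*Convergence and uniqueness for (5).* Now set $F_k=A_k-K_k'C_k$ and $D_k=\tilde X_k-\tilde P_k$. By (5) and (6),

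$$
D_{k+1}=F_kD_kF_k^T+E_k,\qquad E_k=g_k(\tilde P_k,K_k',R_k)-g_k(\tilde P_k,\hat K_k,R_k)\to0.
$$

Apply Lemma 3 to $\pm D_k$ with $Y_k=\hat X_k$ to obtain $D_k\to0$. This holds for every SPPS solution of (5), so there is only one. ∎

*Remark 2.* Theorem 1 allows $L<d$. Taking all $w_j=1$ in its proof shows that (3) has a unique SPPS solution under Assumption 2.

## IV. Performance Gap Analysis

Each of the two filters is optimal for its own noise covariance, and by (1) these covariances agree up to the factors $a$ and $b$. The proof below inserts the gain of each filter into the equation of the other.

**Theorem 2.** If all $w_j>0$, then SPPS solutions of (3)–(5) satisfy

$$
a\hat P_k\le P_k\le\tilde P_k\le b\hat P_k\qquad\text{for all }k. \tag{7}
$$

*Proof.* The three sequences are periodic, and they are positive definite because $Q_k>0$. So there is a least $t\ge1$ such that

$$
a\hat P_k\le tP_k,\qquad P_k\le t\tilde P_k,\qquad \tilde P_k\le tb\hat P_k\qquad\text{for all }k. \tag{8}
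$$

Suppose that $t>1$. Then (1), (8) and Lemma 1 give

$$
\begin{aligned}
a\hat P_{k+1}&\le a\,g_k(\hat P_k,K_k,\hat R_k)<t\,g_k(P_k,K_k,R_k)=tP_{k+1},\\
P_{k+1}&\le g_k(P_k,\hat K_k,R_k)<t\,g_k(\tilde P_k,\hat K_k,R_k)=t\tilde P_{k+1},\\
\tilde P_{k+1}&=g_k(\tilde P_k,\hat K_k,R_k)<tb\,g_k(\hat P_k,\hat K_k,\hat R_k)=tb\hat P_{k+1}.
\end{aligned}
$$

By periodicity, (8) consists of finitely many inequalities, and all of them are strict. Hence $t$ can be decreased, a contradiction. Therefore $t=1$. ∎

The main result of [1] follows.

**Corollary 1** ([1, Theorems 2 and 3, Corollary 1]). Under Assumptions 1 and 2, for every $q\in(\sigma,1)$ there is $M>0$ such that

$$
\max\big\{\|\hat P_k-P_k\|_2,\ \|\tilde P_k-\hat P_k\|_2,\ \|\tilde P_k-P_k\|_2\big\}\le Mq^L
$$

for all $i\in\mathcal V$, $L\ge d$ and $k\in\mathbb N$.

*Proof.* By Lemma 2, all $w_j>0$. By (7) and $a\le1\le b$, all three matrices lie between $a\hat P_k$ and $b\hat P_k$. The difference $\Delta$ of any two therefore satisfies

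$$
\pm\Delta\le(b-a)\hat P_k\le\frac{b-a}{a}P_k\le\frac{c}{a_0}q^LP_k.
$$

Take $M=(c/a_0)\max_k\|P_k\|_2$. ∎

*Remark 3.* Uniformity in $i$ and $L$, the main difficulty in [1], is automatic here. The system enters the bound only through the centralized covariance $P_k$, which depends on neither.

This completes the proof of the results of [1]. The next theorem sharpens the bound on $\tilde P_k-P_k$. Its proof is a recursive form of the usual proof of the matrix Kantorovich inequality [17].

**Theorem 3.** If all $w_j>0$, then SPPS solutions of (3)–(5) satisfy

$$
P_k\le\tilde P_k\le\frac{(a+b)^2}{4ab}P_k. \tag{9}
$$

Consequently, under Assumptions 1 and 2, and with $q,c,a_0$ as in Lemma 2,

$$
\|\tilde P_k-P_k\|_2\le\frac{c^2}{4a_0}\,q^{2L}\,\|P_k\|_2\qquad\text{for all } i\in\mathcal V,\ L\ge d,\ k\in\mathbb N.
$$

*Proof.* Put $F_k=A_k-K_kC_k$ and $\hat F_k=A_k-\hat K_kC_k$. The definition of $\hat K_k$ says that $\hat F_k\hat P_kC_k^T=\hat K_k\hat R_k$. So $\hat F_k\hat P_k(A_k-KC_k)^T+\hat K_k\hat R_kK^T$ does not depend on $K$. Comparing $K=\hat K_k$ with $K=K_k$ gives

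$$
\hat P_{k+1}=\hat F_k\hat P_kF_k^T+Q_k+\hat K_k\hat R_kK_k^T. \tag{10}
$$

Define

$$
\Gamma(X,Y,Z)=\begin{bmatrix}(a+b)X-Z&X\\X&Y/(ab)\end{bmatrix},\qquad H_k=\Gamma(\hat P_k,P_k,\tilde P_k).
$$

With $\mathbf F_k=\operatorname{diag}(\hat F_k,F_k)$ and $\mathbf K_k=\operatorname{diag}(\hat K_k,K_k)$, equations (3)–(5) and (10) give, block by block,

$$
H_{k+1}=\mathbf F_kH_k\mathbf F_k^T+\Gamma(Q_k,Q_k,Q_k)+\mathbf K_k\Gamma(\hat R_k,R_k,R_k)\mathbf K_k^T. \tag{11}
$$

For $V>0$ and $w\in[a,b]$,

$$
\Gamma(V,wV,wV)=\begin{bmatrix}a+b-w&1\\1&w/(ab)\end{bmatrix}\otimes V\ge0,
$$

because the $2\times2$ factor has positive diagonal and determinant $(w-a)(b-w)/(ab)\ge0$. Use this with $(V,w)=(Q_k,1)$ and, sensor by sensor, with $(V,w)=(R_{j,k}/w_j,w_j)$. It shows that the last two terms of (11) are positive semidefinite.

Lemma 3, applied to $D_k=-H_k$ with $Y_k=\operatorname{diag}(\hat P_k,P_k)$ and the matrices $\mathbf F_k$, now gives $H_k\ge0$. Multiplying by $[\,I,\ -\tfrac{a+b}{2}I\,]$ on the left and by its transpose on the right gives the upper bound in (9). The lower bound is part of (7). Finally,

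$$
\frac{(a+b)^2}{4ab}-1=\frac{(b-a)^2}{4ab}\le\frac{c^2q^{2L}}{4a_0}
$$

by Lemma 2 and $b\ge1$. ∎

## V. Example

The following scalar example can be solved exactly. Let $N=\mathcal T=2$, with $A_k=0$ for even $k$ and $A_k=1$ for odd $k$. Let $Q_k=R_{1,k}=R_{2,k}=1$, $C_{1,k}=1$, $C_{2,k}=0$, and

$$
\mathcal L=\frac12\begin{bmatrix}1+\theta&1-\theta\\1-\theta&1+\theta\end{bmatrix},\qquad 0<\theta<1.
$$

Assumptions 1 and 2 hold with $d=1$ and $G_k=0$, and $\sigma=\theta$. Sensor 1 has weights $w_1=1+\varepsilon$ and $w_2=1-\varepsilon$, where $\varepsilon=\theta^L$.

At odd times all three covariances equal 1. At even times,

$$
P_k=\frac32,\qquad \hat P_k=1+\frac1{2+\varepsilon},\qquad \tilde P_k=1+\frac{1+(1+\varepsilon)^2}{(2+\varepsilon)^2},
$$

so that

$$
P_k-\hat P_k=\frac{\varepsilon}{2(2+\varepsilon)},\qquad \tilde P_k-P_k=\frac{\varepsilon^2}{2(2+\varepsilon)^2}.
$$

The two gaps involving $\hat P_k$ have exact order $\sigma^L$, and $\tilde P_k-P_k$ has exact order $\sigma^{2L}$. Hence $q<\sigma$ cannot be allowed in either Corollary 1 or Theorem 3.

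For $\theta=-1$, the graph is still strongly connected and $\mathcal L$ is doubly stochastic, but Assumption 1 fails. The same formulas give $\tilde P_k-P_k=1/18$ for all even $k$ and $L$, so the gap does not tend to zero. This justifies Remark 1.

## VI. Conclusion

At each sensor, CMDF is a Kalman filter whose measurement noise covariance is wrong by factors between $a$ and $b$. The steady-state covariances inherit the same factors, which under Assumptions 1 and 2 reduces the gap theorem of [1] to the convergence of $\mathcal L^L$. Under the same assumptions, the loss in true accuracy is at most quadratic in the spread of the fusion weights.

## Appendix A: Proof of Lemma 2

Two textbook facts are used [18]:

- (Perron–Frobenius.) If a power of a stochastic matrix is entrywise positive, then the eigenvalue 1 is simple and all other eigenvalues have modulus less than 1.
- (Gelfand.) For every square matrix $B$, $\|B^L\|_2^{1/L}\to\rho(B)$.

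The first gives $\sigma<1$. Let $J=\mathbf 1\mathbf 1^T/N$. The matrix $\mathcal L-J$ annihilates $\mathbf 1$ and agrees with $\mathcal L$ on the invariant subspace $\mathbf 1^\perp$, so $\rho(\mathcal L-J)=\sigma$. Since $\mathcal LJ=J\mathcal L=J^2=J$, one has $\mathcal L^L-J=(\mathcal L-J)^L$. The second fact then gives $c>0$ with

$$
b-a\le2N\|\mathcal L^L-J\|_2\le cq^L.
$$

For $L\ge d$, each entry of $\mathcal L^L=\mathcal L^{L-d}\mathcal L^d$ is a convex combination of entries of $\mathcal L^d$. So $a_0=N\min_{i,j}l_{ij}^{(d)}$ is a valid choice. ∎

## Appendix B: Proof of Lemma 3

After the first index is dropped, $\mu I\le Y_k\le\nu I$ for some $\nu$. With $\gamma=1-\mu/\nu\in[0,1)$,

$$
F_kY_kF_k^T\le Y_{k+1}-\mu I\le\gamma Y_{k+1}.
$$

Thus $D_k\le t_kY_k$ with $t_k\ge0$ implies $D_{k+1}\le t_{k+1}Y_{k+1}$, where

$$
t_{k+1}=\gamma t_k+\|E_k\|_2/\mu.
$$

An initial $t_k$ exists because $Y_k>0$. Since $\gamma<1$ and $E_k\to0$, one has $t_k\to0$. The claim follows from $\lambda_{\max}(D_k)\le\nu t_k$. ∎
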